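# Well-Tempered Games, Nested Ideals, and the Ways to Win a Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a finitely generated commutative monoid and $A$ a nonempty proper subset. Several well-tempered games with scores in $M$ are played in parallel, and Left wins if the total score lies in $A$. Johnson showed that when two-valued scores are pooled by OR, there are only 37 games up to indistinguishability. We prove a trichotomy covering every $A$. If $A$ or its complement is a prime ideal, there are 37 classes. If $A$ or its complement is a non-prime ideal whose saturations form a chain, the monoid of classes is infinite but locally finite. In both cases, for fixed $A$, sums of explicitly given games can be solved in polynomial time. For every other $A$, a submonoid maps onto Conway's group of short games, and solving sums is PSPACE-hard under Turing reductions (PSPACE-complete when $M$ is finite).

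## 1 Changing the Victory Condition

King Lear and Ursula are playing *To Knot or Not to Knot*, the game from *A Midsummer Knot's Dream* in which two players alternately resolve the crossings of a knot diagram. Suppose that the diagram is a connected sum, and that each summand must end up as an unknot, a trefoil, or a figure-eight. When play stops there will be $a$ trefoils and $b$ figure-eights, and Lear wins if $a+b\ge 1$.

In *Combinatorial Game Theory, Well-Tempered Scoring Games, and a Knot Game*, which we call the thesis, Will Johnson replaces the summands by arbitrary *well-tempered* games. These are games whose length has a predetermined parity. He finds that there are only 37 essentially different summands, so a large sum can be solved one piece at a time.

How much of this is due to the victory condition? Let us keep his abstract summands and try some others.

| Lear wins when | Classes of summands | Solving a sum |
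|---|---|---|
| $a+b\ge 1$ | 37 | polynomial time |
| $a+b\ge 5$ | infinitely many | polynomial time |
| $a\ge 1$ and $a+b\ge 2$ | infinitely many | polynomial time |
| $a\ge 1$ and $b\ge 1$ | infinitely many | PSPACE-complete |
| $a+b=1$ | infinitely many | PSPACE-complete |
| $a+b$ is odd | infinitely many | PSPACE-complete |

One might guess that sums are easy whenever extra knots cannot hurt Lear. The fourth row shows that this is not enough. The correct dividing line turns out to be a standard condition from commutative algebra.

### 1.1 The general answer

Let $(M,+,0)$ be a finitely generated commutative monoid. A *rule* is a nonempty proper subset $A\subset M$, the set of final scores that count as wins for Left. We write $\mathcal Q(A)$ for the monoid of $M$-valued well-tempered games modulo indistinguishability. We write $\mathrm{SUM}(A)$ for the problem of finding the winner of a sum, given the game graph of each summand. Section 2 has the precise definitions.

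The set $A$ is an *ideal* if $A+M\subseteq A$. An ideal is *prime* if its complement is closed under addition. The *saturation* of an ideal by $x\in M$ is
$$A:x^\infty=\{z : z+kx\in A \text{ for some } k\ge 0\}.$$

**Definition 1.1.** An ideal is *nested* if its saturations are totally ordered by inclusion.

Informally, given any two scores, an unlimited supply of one of them is at least as useful as an unlimited supply of the other. A prime ideal is nested, because its only saturations are $A$ and $M$. Up to renumbering the variables, the nested ideals of $\mathbb N^d$ are the monomial ideals said to be of *Borel type* by Herzog, Popescu, and Vladoiu, or of *nested type* by Bermejo and Gimenez. They are the monomial ideals whose associated primes form a chain, though we will not need this description.

Let $\mathcal G$ be Conway's group of short partizan games.

**Theorem 1.2.** *Let $A$ be a rule on a finitely generated commutative monoid $M$. Exactly one of the following holds.*

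**(a)** *$A$ or $M\setminus A$ is a prime ideal. Then $\mathcal Q(A)$ has 37 elements.*

**(b)** *$A$ or $M\setminus A$ is a nested ideal that is not prime. Then $\mathcal Q(A)$ is infinite but locally finite, meaning that its finitely generated submonoids are finite.*

**(c)** *Neither $A$ nor $M\setminus A$ is a nested ideal. Then some submonoid of $\mathcal Q(A)$ maps homomorphically onto $\mathcal G$. In particular $\mathcal Q(A)$ is not locally finite.*

*In cases (a) and (b), $\mathrm{SUM}(A)$ is solvable in polynomial time. In case (c) it is PSPACE-hard under polynomial-time Turing reductions. If in case (c) membership in $A$ is decidable in polynomial time, for instance if $M$ is finite, then $\mathrm{SUM}(A)$ is PSPACE-complete under many-one reductions.*

The easy cases come from the fact that only boundedly many summands are ever needed for a win (Theorem 3.2). The hard case comes from a simulation of normal play by a fight over who has to make a choice first (Theorem 4.4). The hardness statements, including those in the table, concern abstract well-tempered games. We do not claim that the hard summands can be drawn as small knot diagrams.

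### 1.2 Earlier work

Sums of scoring games go back to Milnor's "Sums of Positional Games," and indistinguishability quotients to Plambeck's "Taming the Wild in Impartial Combinatorial Games." The closest work to ours is Chapter 12 of the thesis, part of which reappears in Johnson's article "The Combinatorial Game Theory of Well-Tempered Scoring Games." That chapter studies particular order-preserving operations on $\{0,\dots,n-1\}$. Minimum and maximum have finite quotients, the two rounded sums have infinite quotients for $n\ge3$, and a certain non-associative operation on three values has a quotient containing $\mathcal G$. The number 37 is Johnson's, and so is the observation that sums of integer-valued well-tempered games are hard. Corollary 5.1 extends his examples to all commutative, associative, order-preserving operations on $\{0,\dots,n-1\}$ with an identity.

Selinger's "On the Combinatorial Value of Hex Positions" studies games with scores in a poset, and asks when there are finitely many values. His *passable* games are those in which nobody gains by passing, whereas zugzwang drives two of our three constructions. Hockaday's work on Reverse Hex also treats games with parity over a poset. As far as we know, no classification of victory conditions has been given before.

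Our source of hardness is Morris's theorem on sums of partizan games. The method of Section 4.2 for turning a partizan game into a fight over an integer adapts Norton multiplication from *Winning Ways* and warming from *Mathematical Go*. The race that follows it is modelled on capturing races in Go.

## 2 Definitions

### 2.1 Games and rules

**Definition 2.1.** An *even game* is an element of $M$, or an expression $\langle G^L\mid G^R\rangle$ whose left and right options form finite nonempty sets of odd games. An *odd game* is such an expression whose options are even games. The elements of $M$ at the terminal positions of a game are its *scores*.

In the sum $G+H$ a player moves in one summand on each turn, and the two final scores are added. Play alternates, and Left wins if the final score lies in $A$. The *last player* is the starting player if the game is odd, and the other player if it is even. We put $*=\langle0\mid0\rangle$.

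We write $G\sim H$ if $G+X$ and $H+X$ have the same winner for every game $X$ and each starting player. This is a congruence, and $\mathcal Q(A)$ is the quotient monoid.

An instance of $\mathrm{SUM}(A)$ is a starting player together with a list of games. Each game is an acyclic graph whose terminal positions are labelled by words in a fixed finite generating set of $M$. Membership in $A$ is also understood as a problem about such words.

For $x\in M$ let $A-x=\{z:x+z\in A\}$. We preorder $M$ by
$$x\le y\iff A-x\subseteq A-y.$$
This preorder is compatible with addition, and $A$ is an ideal exactly when $0\le x$ for all $x$.

To *exchange the players* is to swap left and right options and replace $A$ by its complement. Doing so reverses $\le$. It changes neither the quotient nor the complexity of solving sums.

**Lemma 2.2.** *Fix a starting player.*

**(a)** *If Left wins $G+X$, she still wins after the score at each terminal position of $G$ is replaced by one at least as large.*

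**(b)** *If $G$ is even with all scores $\ge0$, and Left wins $X$, then she wins $X+G$.*

**(c)** *If every score of $E$ is $0$, then $E\sim0$ when $E$ is even, and $E\sim *$ when $E$ is odd.*

*Proof.* For (a), she uses the same strategy.

For (b), she follows her strategy in $X$ and answers each of Right's moves in $G$ with any move in $G$. An answer exists because Right always leaves that summand odd. When $X$ ends its score is in $A$, and adding a score $\ge0$ keeps it there.

The even case of (c) follows from (b) and its mirror image. If $E$ is odd, then $E\sim E+(*+*)=(E+*)+*\sim *$. ∎

### 2.2 Some facts from the standard theories

We quote four results. A *Boolean game* is a well-tempered game with scores in $\{0,1\}$. We write $B\vee B'$ and $B\wedge B'$ for parallel play in which the scores are pooled by maximum and minimum.

Let $\sigma$ be one of the two players. For even Boolean games, $B\approx_\sigma B'$ means that $B+X$ and $B'+X$ have the same minimax score for every integer-valued well-tempered game $X$, when $\sigma$ is the last player.

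**Fact 2.3** (thesis, §§9.5, 12.3, 12.5). *For each $\sigma$ there is a map $u^\sigma$ from even Boolean games to*
$$U=\{0,\tfrac14,\tfrac38,\tfrac12,\tfrac12{*},\tfrac58,\tfrac34,1\}\subset\mathcal G$$
*with the following properties.*

- *$u^\sigma(0)=0$ and $u^\sigma(1)=1$.*
- *$B\approx_\sigma B'$ if and only if $u^\sigma(B)=u^\sigma(B')$.*
- *$u^\sigma(B\vee B')$ is the greatest element of $U$ that is at most $u^\sigma(B)+u^\sigma(B')$.*
- *$u^\sigma(B\wedge B')$ is the least element of $U$ that is at least $u^\sigma(B)+u^\sigma(B')-1$.*

*Moreover, for $M=(\{0,1\},\vee)$ and $A=\{1\}$, the monoid $\mathcal Q(A)$ has 37 elements.*

For an integer-valued game $H$, the game $-H$ is obtained by swapping left and right options and negating the scores.

**Fact 2.4** (thesis, §§9.3, 12.4). *There is an infinite set $\mathcal T$ of even $\{0,1,2\}$-valued games with the following property. For $G,H\in\mathcal T$, Left moving second can secure a score of at least $0$ in both $G-H$ and $H-G$ if and only if $G=H$.*

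One may take $\mathcal T$ to be a set of representatives for Johnson's even three-valued i-games.

We use the letters $g,h$ for short partizan games under normal play. As usual, $g\rhd0$ means that Left wins moving first, or equivalently that $g\not\le0$.

**Fact 2.5** (thesis, §§4.2, 6.2).

**(a)** *A short game that does not equal an integer has options for both players.*

**(b)** *(Integer avoidance.) If $g_1+\dots+g_k\rhd0$ and some summand does not equal an integer, then Left has a move in such a summand that leaves a sum $\ge0$. The mirror image holds for Right.*

**(c)** *The infinitesimal short games contain a subgroup isomorphic to $\mathcal G$.*

**Fact 2.6** (Morris; see also Wolfe). *Given short partizan games $g_1,\dots,g_k$ as explicit acyclic graphs, it is PSPACE-complete to decide whether $g_1+\dots+g_k\rhd0$.*

We also use Dickson's lemma, which says that every subset of $\mathbb N^d$ has finitely many minimal elements. It implies that ascending chains of ideals in $M$ stabilize, and that membership in a fixed ideal is decidable in polynomial time.

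## 3 Nested Ideals

Throughout this section $A$ is an ideal. Its scores need not be totally ordered, so the theory of integer-valued games does not apply directly. It does apply to a summand that has only two scores. For a Boolean game $B$ and $y\in M$, let $B[y]$ be the $M$-valued game obtained by replacing each score $1$ with $y$.

**Lemma 3.1.** *If $B\approx_\sigma B'$, then $B[y]+Y$ and $B'[y]+Y$ have the same winner for every $M$-valued game $Y$, when $\sigma$ is the last player.*

*Proof.* Form an integer-valued game $Y'$ by replacing each score $z$ of $Y$ with

- $1$ if $z\in A$,
- $0$ if $z\notin A$ and $z+y\in A$,
- $-1$ if $z+y\notin A$.

Left wins a play of $B[y]+Y$ exactly when the corresponding play of $B+Y'$ scores at least $1$. The same is true for $B'$. ∎

**Theorem 3.2.** *For every nonempty nested ideal $A$ there is a constant $c$ with the following property. Let $X$ be any game, let $G_1,\dots,G_k$ be even games, and fix a starting player. Then Left wins $X+G_1+\dots+G_k$ if and only if she wins $X+\sum_{i\in S}G_i$ for some set $S$ of at most $c$ indices.*

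*Proof.* The "if" direction is Lemma 2.2(b). For the converse, $c=0$ works when $A=M$. Since ascending chains of ideals stabilize, we may assume that $A\ne M$ and that the theorem holds for every strictly larger nested ideal.

*Step 1: a larger ideal.* Call $x\in M$ *inert* if $x\le0$, that is, if $A-x=A$. Let $\delta(x)$ be $0$ if $x$ is inert and $1$ otherwise. Since $x,y\le x+y$, we have
$$\delta(x+y)=\delta(x)\vee\delta(y).$$
Fix $w\in A$. Every score is $\le w$, and $w$ is not inert because $0\notin A$. So some generator of $M$ is not inert.

Because $A$ is nested, there is a non-inert generator $x$ whose saturation $A'=A:x^\infty$ is contained in the saturation by every other non-inert generator. The ideal $A'$ strictly contains $A$. It is nested, since $A':y^\infty=A:(x+y)^\infty$. Let $c'$ be its constant.

Choose $N_0\ge1$ so that $A:y^\infty=A-N_0y$ for every generator $y$. Put $e=N_0x$, so that $A'=A-e$. Put $N=dN_0$, where $d$ is the number of generators. Then
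$$\text{every sum of $N$ non-inert elements is }\ge e. \tag{1}$$
Indeed, when such a sum is written out in generators, some non-inert generator $y$ occurs at least $N_0$ times, and $N_0y\ge e$ by the choice of $x$.

*Step 2: discarding summands.* Adding or removing even summands does not change the last player, whom we call $\sigma$. Let $\delta G_i$ be the Boolean game obtained by applying $\delta$ to the scores of $G_i$. Call $G_i$ *active* if $u^\sigma(\delta G_i)\ne0$.

Suppose that $G_i$ is not active and Left wins $G_i+Y$. By Lemma 2.2(a) she wins $(\delta G_i)[w]+Y$. Since $\delta G_i\approx_\sigma0$, Lemma 3.1 shows that she wins $Y$. So we may discard the inactive summands one at a time, and assume that all are active.

*Step 3: any $4N$ active summands are worth $e$.* Let $I$ be a set of $4N$ indices, and divide it into $N$ groups of four. Every nonzero element of $U$ is at least $\frac14$. By Fact 2.3, the $\vee$ of two of the games $\delta G_i$ therefore has value at least $\frac12$, and the $\vee$ of four has value $1$.

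Take the $\vee$ within each group, and let $B$ be the $\wedge$ of the $N$ results. Then $u^\sigma(B)=1$, so $B\approx_\sigma1$.

The plays of $B$ are the plays of $\sum_{i\in I}G_i$. When $B$ ends in $1$, each group has produced a non-inert score, so the total is $\ge e$ by (1). When $B$ ends in $0$, the total is still $\ge0$. Lemmas 3.1 and 2.2(a) now give, whenever $\sigma$ is last,
$$\text{Left wins } e+Y\ \Longrightarrow\ \text{Left wins } B[e]+Y\ \Longrightarrow\ \text{Left wins } \sum_{i\in I}G_i+Y. \tag{2}$$

*Step 4: the conclusion.* Suppose that Left wins $X+\sum_iG_i$ under the rule $A$. Then she wins it under the more generous rule $A'$. By induction there is a set $S'$ of at most $c'$ indices such that she wins $Y=X+\sum_{i\in S'}G_i$ under $A'$. This says that she wins $e+Y$ under $A$.

If at least $4N$ indices lie outside $S'$, let $I$ consist of $4N$ of them. Then $S=S'\cup I$ works by (2). Otherwise $k<c'+4N$, and we let $S$ contain every index. So $c=c'+4N$ suffices. ∎

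**Example 3.3.** Let $M=\mathbb N$, and suppose that Left needs at least $n\ge1$ points. The proof gives $c=4n$.

This is best possible. The game $T=\langle\langle0\mid1\rangle\mid *\rangle$ is invertible as an integer-valued game, and four copies of it are equivalent to $1$ (thesis, §12.5). So Left, moving second, gets $n$ points from $4n$ copies. But $4n-1$ copies are equivalent to $n-T$, where she gets only $n-1$.

Since genus is additive, this has a consequence for actual knots. Suppose that Lear can force genus at least $n$ on a connected sum of partly resolved diagrams. Then, with the same starting player, he can do so on a sum of at most $4n$ of them, with one unresolved kink added if needed to preserve parity.

**Corollary 3.4.** *If the rule $A$ is a nested ideal, then $\mathcal Q(A)$ is locally finite and $\mathrm{SUM}(A)$ is solvable in polynomial time.*

*Proof.* Theorem 3.2 gives $(c+1)G\sim cG$ for every even $G$. Hence $(2c+2)G\sim2cG$ for every $G$. A finitely generated commutative monoid satisfying this identity is finite.

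To solve a sum, add $*$ to each odd summand. Let $X$ be $*$ if this was done an odd number of times, and $0$ otherwise. By Lemma 2.2(c), $X$ plus the new summands has the same winner as the original sum. Now try every set of at most $c$ summands, solving each smaller sum by backward induction. There are polynomially many such sums, and each has polynomially many positions. ∎

**Theorem 3.5.** *Let the rule $A$ be an ideal. If $A$ is prime, then $\mathcal Q(A)$ has 37 elements. Otherwise $\mathcal Q(A)$ is infinite.*

*Proof.* If $A$ is prime, its indicator function is a homomorphism from $M$ onto $(\{0,1\},\vee)$. Applying it to scores preserves sums and winners, and produces every Boolean game. So $\mathcal Q(A)$ is the monoid of Fact 2.3.

Otherwise, take $x,y\notin A$ with $x+y\in A$. Let $\phi$ send $0,1,2$ to $0,x,x+y$, and let $\chi$ send them to $0,y,x+y$. Then
$$\phi(i)+\chi(j)\in A\iff i+j\ge2.$$
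Apply these maps to the scores of games. For $G,H\in\mathcal T$, Left moving second wins $\phi(G)+\chi(2-H)$ exactly when she can secure $0$ in $G-H$.

Suppose that $\phi(G)\sim\phi(H)$. She can secure $0$ in $H-H$, so she can in $G-H$. By symmetry she can in $H-G$, and so $G=H$ by Fact 2.4. Thus $\phi$ maps $\mathcal T$ injectively into $\mathcal Q(A)$. ∎

## 4 The Other Rules

In this section neither $A$ nor its complement is a nested ideal.

The simplest example is the rule that Left wins if the total is odd. Suppose that each player has chances to add either $0$ or $1$. Then whoever chooses last wins, so each player tries to keep a choice open while destroying the opponent's choices.

Something similar happens when Right needs both a trefoil and a figure-eight. Suppose that Left may have to concede knots, of a kind she selects, and that Right may take a single knot of either kind. Again the second player to choose wins. This time each player tries to avoid running out of waiting moves.

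We first show that every remaining rule contains one of these two situations.

### 4.1 Kits

For a game $Y$ and an integer $j$, let $Y^{[j]}$ be whichever of $Y$ and $Y+*$ has the parity of $j$.

**Definition 4.1.** A *kit* consists of finite nonempty sets of games $\mathcal Y$ and $\mathcal Z$, and a score $z_0$.

It is a *racing kit of order $k$* if $z_0\in A$, the set $\mathcal Y$ contains $0$ and all left options of its members, and the following hold.

- **(R1)** For every $Z\in\mathcal Z$ there is a $Y\in\mathcal Y$ such that Left wins $(Z+Y)^{[1]}$ moving second.
- **(R2)** For all $Y_1,\dots,Y_k\in\mathcal Y$ there is a $Z\in\mathcal Z$ such that Right wins $(Z+Y_1+\dots+Y_k)^{[0]}$ moving second.

It is a *waiting kit* if $M\setminus A$ is an ideal containing $z_0$, the sets $\mathcal Y$ and $\mathcal Z$ consist of scores, and the following hold.

- **(W1)** For every $z\in\mathcal Z$ there is a $y\in\mathcal Y$ with $z+iy\in A$ for all $i\ge0$.
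- **(W2)** For every $y\in\mathcal Y$ there is a $z\in\mathcal Z$ with $z+y\notin A$.

A suitable $z_0$ always exists, so we will only specify $\mathcal Y$ and $\mathcal Z$.

**Lemma 4.2.**

**(a)** *Possibly after exchanging the players, either there is a waiting kit, or there are racing kits of all orders that share the same $\mathcal Y$.*

**(b)** *Given $k\ge1$ and an oracle for membership in $A$, one can construct a waiting kit or a racing kit of order $k$, for $A$ or for its complement, in time polynomial in $k$.*

*Proof.* There are three cases. In the first two, a single kit works for all $k$, which proves both parts.

*Case 1: $A$ or its complement is an ideal.* Exchange the players if necessary so that $B=M\setminus A$ is the ideal. It is not nested, so there are $x_1,x_2,z_1,z_2$ with
$$z_1\in(B:x_1^\infty)\setminus(B:x_2^\infty),\qquad z_2\in(B:x_2^\infty)\setminus(B:x_1^\infty).$$
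Choose multiples $y_1$ of $x_1$ and $y_2$ of $x_2$ with $z_1+y_1\in B$ and $z_2+y_2\in B$. Then $z_1+iy_2$ and $z_2+iy_1$ lie in $A$ for all $i\ge0$. So $\mathcal Y=\{y_1,y_2\}$ and $\mathcal Z=\{z_1,z_2\}$ form a waiting kit.

*Case 2: neither set is an ideal, but every score is comparable with $0$.* Then there are scores $n<0<p$, with both inequalities strict in the preorder. The score $p+n$ is comparable with $0$. Exchanging the players swaps the roles of $p$ and $n$, so we may assume that $p+n\le0$. Since $p\not\le0$, there is a $q\notin A$ with $q+p\in A$. Put
$$O=\langle n\mid p\rangle,\qquad \mathcal Y=\{0,n,O\},\qquad \mathcal Z=\{q,\ q+O\}.$$

For (R1), choose $Y$ so that $Z+Y=q+O$. Right must move to $q+p\in A$.

For (R2), choose $Z$ so that the total number of copies of $O$ is even, say $2i$. Each player then moves in $i$ of them. The final score is $q+i(p+n)+i'n$ for some $i'\ge0$. This is $\le q$, so it lies outside $A$.

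*Case 3: some score $x$ is incomparable with $0$.* Choose $v,w$ with
$$v\in A,\quad v+x\notin A,\qquad w\notin A,\quad w+x\in A.$$
Put $w_i=w+ix$. An *$N$-window* is a list $w_j,\dots,w_{j+N}$, and it is *mixed* if it meets both $A$ and its complement.

All the kits in this case consist of scores. So (R1) asks for $z+y\in A$, and (R2) asks for $z+y_1+\dots+y_k\notin A$. There are three ways to get a racing kit of order $k$.

1. Suppose that the $N$-windows starting at $j=0,\dots,kN$ are all mixed. Take $\mathcal Y=\{0,x,\dots,Nx\}$ and $\mathcal Z=\{w_0,\dots,w_N\}$. In each of (R1) and (R2), the available totals form one of these windows.

2. Suppose that some $k$-window is disjoint from $A$. Since $w_1\in A$, we can slide it to the left to find an $i$ with $w_i\in A$ and $w_{i+1},\dots,w_{i+k}\notin A$. Take $\mathcal Y=\{0,x\}$ and $\mathcal Z=\{w,w_i\}$. For (R1), use $w+x$ and $w_i+0$. For (R2), choose $w$ if $y_1,\dots,y_k$ are all $0$, and $w_i$ otherwise.

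3. Suppose that some $k$-window is contained in $A$. Since $w_0\notin A$, we can slide it to the left to find an $i$ with $w_i\notin A$ and $w_{i+1},\dots,w_{i+k}\in A$. By the same argument, $\mathcal Y=\{0,x\}$ and $\mathcal Z=\{v,w_i\}$ form a racing kit of order $k$ for the complement of $A$.

For (b), take $N=k$ and test $w_0,\dots,w_{k^2+k}$ for membership in $A$. One of the three constructions applies within this range.

For (a), suppose first that for some $N$ every $N$-window is mixed. Then construction 1 works for all $k$ with that $N$. Otherwise one of constructions 2 and 3 applies for arbitrarily large $k$, and hence for all $k$. ∎

### 4.2 Fuses and clocks

Fix a kit. Let $\epsilon=1$ if it is a racing kit, and $\epsilon=-1$ if it is a waiting kit. Define the *fuse* $F_\ell$ and the *clock* $C_\ell$ of length $\ell$ by
$$F_0=0,\qquad F_\ell=\langle\, Y^{[\ell-1]}\ (Y\in\mathcal Y)\mid F_{\ell-1}\,\rangle,$$
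$$C_0=z_0,\qquad C_\ell=\langle\, C_{\ell-1}\mid Z^{[\ell-1]}\ (Z\in\mathcal Z)\,\rangle.$$
Both have the parity of $\ell$, and we call them *alive* when $\ell\ge1$. Right can *shorten* a fuse, while Left can *commit* it to a member of $\mathcal Y$. Left can shorten a clock, while Right can commit it to a member of $\mathcal Z$.

Next we turn a partizan game into a dispute over the length of a fuse. The *depth* of a partizan game is the length of its longest sequence of moves, not necessarily alternating.

**Definition 4.3.** Let $g$ be a form of a short partizan game, and let $\nu=\nu(g)=2\,\mathrm{depth}(g)+2$. Suppose that the position $h$ is reached from $g$ by a sequence in which Left makes $t$ more moves than Right, where $t$ may be negative. Define
$$\Gamma(h,t)=\begin{cases}F_{8\nu+8\epsilon(n+t)+t}&\text{if $h$ equals an integer $n$,}\\[2pt] \langle\,\Gamma(h^L,t+1)\mid\Gamma(h^R,t-1)\,\rangle&\text{otherwise.}\end{cases}$$
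Put $\Gamma(g)=\Gamma(g,0)$ and $\hat g=g+\epsilon\nu(g)$.

In the first line $|n|\le\mathrm{depth}(h)$, so $|n|+|t|\le\mathrm{depth}(g)$ and the fuse has positive length. In the second line both sets of options are nonempty by Fact 2.5(a). By induction $\Gamma(h,t)$ is well-tempered, with the parity of $t$. In particular $\Gamma(g)$ is even.

**Theorem 4.4.** *Let $g_1,\dots,g_k$ have total depth at most $D$. Suppose that the kit is a waiting kit or a racing kit of order $k+1$. Let $j$ be an integer, and let $s,m\ge D+2$ be even integers with $m-s=\epsilon(8j+4)$. Then Left, moving first, wins*
$$F_s+C_m+\Gamma(g_1)+\dots+\Gamma(g_k)$$
*if and only if $\hat g_1+\dots+\hat g_k\rhd j$.*

*Proof.* Call Left the *favorite* if $\sum\hat g_i\rhd j$, and call Right the favorite otherwise. We give the favorite a winning strategy. The whole sum is even, so Left always moves to an odd position and Right to an even one.

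**The opening.** An *opening move* is a move given by the second line of Definition 4.3. The opening lasts until every $\Gamma(g_i)$ has reached a fuse. Let $(h_i,t_i)$ be the latest pair reached in the $i$th summand, and consider the partizan game
$$\Phi=\sum_i\bigl(h_i+t_i+\epsilon\nu(g_i)\bigr)-j.$$
Initially $\Phi=\sum\hat g_i-j$. Only opening moves change $\Phi$, and when the opening ends $\Phi$ is an integer $V$. The favorite makes an opening move on every turn while one is available, as follows.

If Left is the favorite, she maintains $\Phi\rhd0$ at the start of her turns. By integer avoidance she has a move in a non-integer $h_i$ that takes $\Phi$ to a game $\ge0$. Her move also increases $t_i$, so the new $\Phi$ is $\ge1$. An opening move by Right takes this to a game $\rhd1$ and then subtracts $1$. Any other move by Right leaves it alone. Either way $\Phi\rhd0$ again. Hence $V\ge1$.

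If Right is the favorite, he maintains $\Phi\le0$ at the start of Left's turns. An opening move by Left takes $\Phi$ to a game $\lhd0$ and then adds $1$. Any other move by Left leaves it alone. Either way $\Phi-1\lhd0$. If the opening is not over, integer avoidance gives Right a move in a non-integer $h_i$ that takes $\Phi-1$ to a game $\le0$. Since his move decreases $t_i$, this game is the new $\Phi$. Hence $V\le0$.

During the opening the favorite has at most $D$ turns, and the other player at most $D+1$. So neither $F_s$ nor $C_m$ can be shortened to length zero in that time.

**Counting lengths.** Call a move *quiet* if it is an opening move or a shortening. Consider a moment at which the opening is over and all moves so far have been quiet. Let $f$ be the total length of the fuses, and $r$ the length of the clock.

Suppose that Left has made $\alpha$ moves, $\alpha_0$ of them opening moves. Define $\beta$ and $\beta_0$ likewise for Right. Then $\sum t_i=\alpha_0-\beta_0$, so
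$$f=s+8\epsilon(V+j)+(\alpha_0-\beta_0)-(\beta-\beta_0),\qquad r=m-(\alpha-\alpha_0). \tag{3}$$
Subtracting gives
$$f-r=\epsilon(8V-4)+(\alpha-\beta),\qquad\text{where }\alpha-\beta\in\{0,1\}. \tag{4}$$

**The endgame.** There are four cases. In the first, third, and fourth, the favorite abandons quiet play as soon as the opponent commits, even during the opening.

*Racing kit, Left the favorite.* After the opening, Left shortens the clock on every turn. If it reaches $z_0$, she afterwards commits fuses only to $0$, and the final score is $z_0\in A$.

Otherwise Right commits the clock to some $Z$, and this is the first move that is not quiet. Some fuse is alive at that moment. During the opening $F_s$ provides one, and afterwards (4) gives $f\ge r+4$. Left commits a live fuse to the game $Y$ from (R1), and restricts all her later commitments to $0$.

With that restriction the position is $Z+Y$ plus a game whose scores are all $0$. It is odd, so it is indistinguishable from $(Z+Y)^{[1]}$ by Lemma 2.2(c). Right is to move, and Left wins.

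*Racing kit, Right the favorite.* After the opening, Right shortens fuses for as long as any are alive. Left may make moves that are not quiet. Such a move never lengthens a fuse or shortens the clock, so (3) remains an upper bound for $f$ and a lower bound for $r$. Thus $f-r\le-3$, and the clock stays alive.

Eventually, then, it is Right's turn, the opening is over, and no fuse is alive. He has never moved in a committed fuse, and $\mathcal Y$ contains $0$ and is closed under left options. So each of the $k+1$ fuses has become $Y_i$ or $Y_i+*$ for some $Y_i\in\mathcal Y$.

Right now commits the clock to the game $Z$ from (R2). The position is even, so it is indistinguishable from $(Z+\sum Y_i)^{[0]}$. Left is to move, and Right wins.

*Waiting kit, Left the favorite.* After the opening, Left shortens the clock on every turn. As long as all moves are quiet, (4) gives $r\ge f+3$, so the clock stays alive. The game is finite and cannot end while the clock is alive. So Right must at some point commit it to a score $z$.

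From then on Left commits fuses only to the score $y$ from (W1). The final score is $z+iy\in A$ for some $i\ge0$.

*Waiting kit, Right the favorite.* After the opening, (4) gives $f\ge r+4$ as long as all moves are quiet. So Right can keep making quiet moves until Left either shortens the clock to $z_0$, or commits a fuse to some $y$ while the clock is alive. In the second event he commits the clock to the score $z$ from (W2).

The final score lies in $z_0+M$ or in $z+y+M$. Both are contained in the ideal $M\setminus A$, so Right wins. ∎

### 4.3 Recovering the partizan theory

**Corollary 4.5.** *$\mathrm{SUM}(A)$ is PSPACE-hard under polynomial-time Turing reductions. If membership in $A$ is decidable in polynomial time, it is PSPACE-complete under many-one reductions.*

*Proof.* Take an instance $g_1,\dots,g_k$ of the problem in Fact 2.6. Use Lemma 4.2(b) to construct a waiting kit or a racing kit of order $k+1$. If the kit is for the complement of $A$, exchange the players in what follows.

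The graphs $\Gamma(g_i)$ can be built in polynomial time. There are polynomially many pairs $(h,t)$, and the fuses have polynomial length. To test whether $h$ equals an integer, we solve $h-n$ by backward induction for each $n$ with $|n|\le\mathrm{depth}(h)$.

Apply Theorem 4.4 with $j=\epsilon\sum\nu(g_i)$ and the smallest permitted $s$ and $m$. This gives an instance of polynomial size which Left wins, moving first, exactly when $\sum g_i\rhd0$.

The only oracle calls in the construction are membership tests for $A$. These are themselves instances of $\mathrm{SUM}(A)$, with a single summand and no moves. If membership is decidable in polynomial time, the reduction is many-one. In that case a depth-first search also solves $\mathrm{SUM}(A)$ in polynomial space. ∎

**Corollary 4.6.** *Some submonoid of $\mathcal Q(A)$ maps homomorphically onto $\mathcal G$.*

*Proof.* Use the kits of Lemma 4.2(a). The games $\Gamma(g)$ depend only on $\mathcal Y$ and $\epsilon$, so they are the same for all these kits. Also, since $0\in\mathcal Y$, a racing kit of any order is a racing kit of every smaller order.

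Suppose that $\sum\Gamma(g_i)\sim\sum\Gamma(g_i')$, where the two lists may have different lengths. Let $g_0$ be a form of $-\sum\hat g_i'$, and put $j=\epsilon\nu(g_0)$. Choose the kit, $s$, and $m$ so that Theorem 4.4 applies to both lists with $g_0$ appended. Adding $F_s+C_m+\Gamma(g_0)$ to both sides gives
$$\sum\hat g_i+g_0\rhd0\iff\sum\hat g_i'+g_0\rhd0.$$
The right side is false, so $\sum\hat g_i\le\sum\hat g_i'$. By symmetry the two sums are equal. Therefore $\sum g_i-\sum g_i'$ is an integer.

By Fact 2.5(c) there is a group $\mathcal H\cong\mathcal G$ of infinitesimal games. Consider the submonoid of $\mathcal Q(A)$ generated by the $\Gamma(g)$ for which $g$ has its value in $\mathcal H$. An infinitesimal integer is zero. So $\sum\Gamma(g_i)\mapsto\sum g_i$ is a well-defined homomorphism from this submonoid onto $\mathcal H$. ∎

## 5 The Classification

*Proof of Theorem 1.2.* A proper ideal cannot contain $0$, so at most one of $A$ and $M\setminus A$ is an ideal. Since prime ideals are nested, exactly one of the three cases holds.

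In cases (a) and (b), exchange the players if necessary so that $A$ is the ideal, and apply Corollary 3.4 and Theorem 3.5. In case (c), apply Corollaries 4.5 and 4.6. Local finiteness fails there because $\mathcal G$ has elements of infinite order. ∎

### 5.1 $n$-valued games revisited

We return to the setting of Chapter 12 of the thesis. Scores lie in $\{0,\dots,n-1\}$, and the outcome of a game is its pair of minimax scores.

**Corollary 5.1.** *Let $n\ge2$, and let $\circ$ be a commutative, associative, order-preserving operation on $\{0,\dots,n-1\}$ with identity $e$.*

**(a)** *The indistinguishability quotient for $\circ$ is finite if and only if $\circ$ is minimum or maximum.*

**(b)** *If $e=0$ or $e=n-1$, the quotient is locally finite, and outcomes of sums can be computed in polynomial time.*

**(c)** *If $0<e<n-1$, a submonoid of the quotient maps onto $\mathcal G$, and it is PSPACE-complete to decide whether Left can secure a given score in a sum.*

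*Proof.* The outcome of a game is equivalent to the list of its winners under the rules $A_m=\{x:x\ge m\}$, for $1\le m<n$. So the quotient embeds in the product of the $\mathcal Q(A_m)$, and maps onto each of them.

If $e=0$, then $x\circ y\ge\max(x,y)$, so each $A_m$ is an ideal. Its saturations are upward closed subsets of a chain, so it is nested. All the $A_m$ are prime exactly when $x\circ y=\max(x,y)$ for all $x,y$. The case $e=n-1$ is symmetric.

Now let $0<e<n-1$. If $0\circ(n-1)\le e$, consider $A_{e+1}$. It contains $n-1$ but not $(n-1)\circ0$, while its complement contains $e$ but not $e\circ(n-1)$. So neither set is an ideal. If $0\circ(n-1)\ge e$, the mirror argument applies to $A_e$.

All three parts now follow from Theorem 1.2. ∎

In particular Johnson's rounded sums, whose quotients are infinite for $n\ge3$, are locally finite and can be solved in polynomial time for each fixed $n$.

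### 5.2 Additional thoughts

The parity condition is essential to the easy cases. Without it, take $z\in A$ and $z'\notin A$, and add $\langle z'\mid z\rangle$ to a sum of games whose scores are all $0$. Whoever moves in $\langle z'\mid z\rangle$ loses, so the other summands are played by the normal play rule. Every rule would then distinguish all unequal all-small games.

Three questions remain open here. The degree of the polynomial in Corollary 3.4 depends on $A$, and we do not know whether it must. We have not classified rules on non-commutative monoids, where the order of the summands matters. Finally, we do not know whether a rule such as "Lear needs a trefoil and a figure-eight" stays hard when the summands must be the game graphs of actual knot diagrams.
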